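# Symmetry-Aware GFlowNets without Counting Automorphisms

Claude

*Autonomous unpublished manuscript*

## Abstract

A Generative Flow Network (GFlowNet) over graphs is biased unless its objective accounts for graph symmetries. Existing exact corrections count automorphisms or test isomorphism. No polynomial-time algorithm is known for either task, and their cost has been described as unavoidable. We show that it can be avoided. We construct a deterministic integer multiplier, computed from the terminal graph and its node indices, whose average over the indexings of any graph is exactly the number of automorphisms. Scaling the reward with it makes trajectory balance, detailed balance and flow matching exact, with no assumption of policy equivariance. On $n$ nodes, the multiplier takes $\tilde O(n^2)$ time when every indexing can be generated, which is optimal up to logarithmic factors. It takes $\tilde O(n^3)$ time for standard node-by-node generation. In contrast, any local correction that ignores node indices is as hard as graph isomorphism, even if it may leave a bias factor of $n^{1/3}$.

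## 1. Introduction

A GFlowNet builds an object one action at a time and is trained so that each object appears with probability proportional to a reward (Bengio et al., 2021). When the objects are graphs, the reward belongs to an isomorphism class, whereas the sampler handles graphs with numbered nodes. Symmetric graphs have fewer distinct numberings, so a naive objective samples them too rarely. Kim et al. (2025) proved that, for equivariant policies and a prescribed list of actions, multiplying the terminal reward by $|\mathrm{Aut}(G)|$ removes this bias (their Theorem 4.6, Corollary 5.1 and Theorem 5.2).

However, computing $|\mathrm{Aut}(G)|$ is polynomial-time equivalent to graph isomorphism (Mathon, 1979). The quasipolynomial bound of Babai (2016) has recently been lowered, with preprints announcing $n^{O(\log n)}$ (Hajiaghayi & JafariRaviz, 2026) and $n^{o(\log n)}$ (arXiv:2612.39483), but no polynomial bound is known. Kim et al. (2025, Appendix J) call the cost of counting unavoidable for exact GFlowNets, and Kim et al. (2026) call it inherent.

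In this paper, we give an exact correction that runs in polynomial time on every undirected graph. The multiplier only has to equal $|\mathrm{Aut}(G)|$ *on average* over the numberings of $G$. We show that one numbering holds enough information to specify two branches of a search tree for automorphisms. Comparing these branches gives a multiplier with the right average. The paper makes three contributions:

- We construct this multiplier and bound its worst-case cost by $\tilde O(n^2)$ or $\tilde O(n^3)$, depending on the generation process (Theorem 4.7).
- We deduce exact reward-proportional sampling from one scalar applied at the terminal state. No forward actions are added, and the only hypothesis on the actions concerns which numberings they reach (Corollaries 5.1 and 5.2).
- We prove that local corrections which ignore the numbering cannot achieve this, even approximately, unless graph isomorphism is in P (Theorem 4.2).

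## 2. Related Work

**Sampling up to isomorphism.** Automorphism counts appear in likelihoods of autoregressive graph models (Chen et al., 2021) and in Metropolis–Hastings ratios (van Iersel et al., 2026). Dixon & Wilf (1983) and Jerrum (1993) avoid counting by sampling an object together with one of its automorphisms. That approach needs a generator for objects with a prescribed symmetry, whereas we keep the given generator and change its reward.

**Search trees and orderings.** We use the individualization–refinement tree of practical isomorphism solvers (McKay & Piperno, 2014). Estimating a count from one random branch is due to Knuth (1975). Anders & Schweitzer (2021) compare random branches of this tree to detect isomorphisms, and our Lemma 4.6 is a form of the standard fact recorded in their Lemma 3.2. The idea that a node ordering carries recoverable information underlies shuffle coding (Kunze et al., 2024), which reads it using canonical forms and automorphism groups. Our contribution is that color refinement alone recovers enough of this information to pay for a second branch.

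**Symmetry in GFlowNets.** Ma et al. (2024) detect equivalent actions by isomorphism tests or, approximately, by positional encodings. The closest results to ours are the reward scaling of Kim et al. (2025) and its sequence-model version (Kim et al., 2026), which weights a numbered graph by an ordering probability times $|\mathrm{Aut}(G)|$. We keep that form and replace its last factor. A randomized unbiased estimate would not be a valid replacement, because a squared logarithmic loss fits the expected logarithm of the estimate. Our multiplier is deterministic, so zero loss remains attainable.

## 3. Preliminaries

### 3.1. Graph Theory

Graphs are finite and undirected. Nodes have attributes $l(v)$, and pairs of distinct nodes have attributes $l(u,v)=l(v,u)$, with $0$ meaning no edge. Input attributes come from fixed finite ordered sets, and isomorphisms preserve them. Running times refer to a random-access machine given the adjacency matrix, and $\tilde O$ hides powers of $\log n$.

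An *indexed graph* has node set $\{1,\dots,n\}$. Numbering the nodes of $G$ along a linear order $\prec$ gives an indexed graph $G^\prec$. Each indexed graph in the isomorphism class $[G]$ arises from exactly $|\mathrm{Aut}(G)|$ orders. An order is *connected* if every node except the first has an earlier neighbor.

**Definition 3.1 (Twins).** Two distinct nodes are twins if the transposition exchanging them is an automorphism.

**Definition 3.2 (Equitable partition).** An ordered partition of the nodes into cells is equitable if node attributes are constant on cells and, for all cells $C,D$ and every attribute $a$, the number of $u\in D\setminus\{v\}$ with $l(v,u)=a$ is the same for all $v\in C$.

Color refinement splits cells in place until the partition is equitable. For an equitable partition $P$ and a node $v$ in a cell $C$, we obtain $P^v$ by replacing $C$ with $\{v\},\,C\setminus\{v\}$, in this order, and refining. If $C=\{v\}$, then $P^v=P$. These operations commute with isomorphisms. Appendix B fixes an implementation.

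### 3.2. Generative Flow Networks

A generation process is a finite directed acyclic graph with one initial state. Its sinks are the terminal states. A forward policy $p$ gives positive probabilities to the transitions leaving each state, and a backward policy $q$ does so for the transitions entering it. We write $p(\tau)$ and $q(\tau)$ for their products along a trajectory. Let $\tilde R>0$ be a reward on terminal states.

**Trajectory Balance (Malkin et al., 2022).** For a complete trajectory $\tau$ ending at $H$ and a scalar $Z>0$, the loss is

$$\mathcal L_{\rm TB}(\tau)=\left(\log\frac{Z\,p(\tau)}{\tilde R(H)\,q(\tau)}\right)^2 .$$

**Detailed Balance (Bengio et al., 2023).** A positive state flow $F$, equal to $\tilde R$ at terminal states, must satisfy $F(H)p(H'|H)=F(H')q(H|H')$ on every transition.

**Flow Matching (Bengio et al., 2021).** Positive transition flows must be conserved at intermediate states and deliver $\tilde R(H)$ to each terminal state $H$. The forward policy is proportional to these flows.

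## 4. The Automorphism Counting Problem

We first state what an exact correction must satisfy. We then show that invariant corrections are hard to compute and construct one that uses node indices.

### 4.1. Problem Definition

Let $\mathcal X$ be a finite set of isomorphism classes with reward $R>0$, and put $Z^*=\sum_{x\in\mathcal X}R(x)$. We want the probability $\bar p(x)$ of terminating in class $x$ to be $R(x)/Z^*$. We treat two kinds of process.

- A process is **free** if its terminal states are all the indexed graphs in the classes of $\mathcal X$. Edge-by-edge and unrestricted adjacency-matrix generation are free. So is any process, including a fragment-based one, whose actions are available regardless of indices and may insert new nodes anywhere in the node list.
- A process is **connected** if the classes in $\mathcal X$ consist of connected graphs and its terminal states are the $G^\prec$ with $[G]\in\mathcal X$ and $\prec$ connected. This is node-by-node generation with `AddNode`, `AddEdge` and attribute actions, where each new node takes the next index. Upper bounds on size or valence are allowed.

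In both cases, the backward policy is a distribution over the predecessors of an indexed state. Let $I(x)$ be the set of terminal states in class $x$.

**Definition 4.1 (Exact correction).** A positive function $w$ on terminal states is an exact correction if $\sum_{H\in I(x)}w(H)=1$ for every $x\in\mathcal X$.

We use a reference distribution $\nu$ on node orders. In the free case it is uniform, so $\nu(G^\prec)=1/n!$.

In the connected case, choose a first node $r$ uniformly. Order each layer $L_d$, the set of nodes at distance $d$ from $r$, uniformly and independently. Call a layer *available* if its first unplaced node has a placed neighbor. Repeatedly choose an available layer uniformly and place that node. The lowest unfinished layer is always available, and every connected order arises from exactly one run. Thus

$$\nu(G^\prec)=\Big(n\prod_d|L_d|!\prod_{i=2}^n a_i\Big)^{-1},$$

where $a_i$ layers are available when the $i$-th node is placed.

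In either case, $\nu$ depends only on the indexed graph. Each member of $I([G])$ comes from $|\mathrm{Aut}(G)|$ orders, so any function $c$ satisfies

$$\sum_{H\in I([G])}\nu(H)c(H)=\frac{\mathbb E_{\prec\sim\nu}\,c(G^\prec)}{|\mathrm{Aut}(G)|}.\tag{1}$$

The known correction takes $c=|\mathrm{Aut}(G)|$. By (1), any positive $c$ with that mean will do.

### 4.2. Limits of Invariant Corrections

Consider unattributed graphs, generated node by node or edge by edge, with `Stop` allowed at every connected graph. A *local invariant weight* assigns a positive rational $g(G,G')$ to each transition, including `Stop`, and is unchanged when $G$ and $G'$ are relabeled together.

Imposing $Zp(\tau)=R(x)\prod_{(G,G')\in\tau}g(G,G')$ on the trajectories ending in each class $x$ gives

$$\bar p(x)=\frac{\beta(x)R(x)}{Z},\qquad \beta(x)=\sum_{\tau\text{ ending in }x}\ \prod_{(G,G')\in\tau}g(G,G').$$

This form covers Reward Scaling and Flow Scaling of Kim et al. (2025), with the backward policy absorbed into $g$. It also covers their variants with cheaper invariant surrogates for the counts. The *bias factor* $\lambda(n)$ is the largest ratio $\beta(x)/\beta(x')$ over connected classes on $n$ nodes.

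**Theorem 4.2 (Hardness of invariant corrections).** *If $\lambda(n)\le n^{1/3}$ for all sufficiently large $n$, then graph isomorphism can be decided in polynomial time with an oracle for $g$.*

The theorem leads us to corrections that depend on the indices. Its proof, and the proofs of the lemmas below, are in Appendix A.

### 4.3. Properties of Node Indices

Fix a graph $G$ and an order $\prec$ in the support of $\nu$. The construction has four steps. Each commutes with renaming nodes and uses indices only through $\prec$, so the result is a function of $G^\prec$.

**Contracting twins.** Being equal or twins is an equivalence relation. Contract each class $T$ to one node, keeping the pair attributes between classes. Give this node a triple consisting of its old node attribute, $|T|$, and the pair attribute inside $T$ (zero if $|T|=1$). Its new attribute is the lexicographic rank of that triple among the distinct triples that occur.

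Repeat until no twins remain, and call the result $Q$. Let $A$ be the product of $|T|!$ over all classes in all rounds. Each node of $Q$ represents a *block* of nodes of $G$. We order the blocks by their $\prec$-first members and also denote this order by $\prec$.

**Lemma 4.3 (Twin contraction).** *We have $|\mathrm{Aut}(G)|=A\,|\mathrm{Aut}(Q)|$. Blocks with equal attributes have equal sizes, and pair attributes are constant between any two blocks. There are at most $\log_2 n$ rounds.*

**Reading a branch.** Let $P_*$ be the result of refining the partition of $Q$ by attributes. In the free case, put $P_0=P_*$ and $s_0=1$. In the connected case, let $v_0$ be the $\prec$-first node of $Q$ and $C_0$ its cell in $P_*$, and put $s_0=|C_0|$ and $P_0=P_*^{v_0}$.

For $i=1,2,\dots$, let $C_i$ be the first of the *smallest non-singleton* cells of $P_{i-1}$. Let $s_i=|C_i|$, let $v_i$ be the $\prec$-first node of $C_i$, and put $P_i=P_{i-1}^{v_i}$. Stop at the first $P_k$ whose cells are all singletons.

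The list $b$ of chosen nodes is the *branch*. The order of the cells of $P_k$ is its *leaf order*. Put $M=s_0s_1\cdots s_k$.

**Reading a residual.** The branch uses only part of the information in $\prec$. Consider a step $i\ge1$ and a cell $D$ of $P_{i-1}$, with $v_i$ removed if $D=C_i$. The step divides $D$ into consecutive cells $D_1,\dots,D_h$ of $P_i$. List the nodes of $D$ according to $\prec$, and record for each the number of the part containing it.

This gives one of $|D|!/(|D_1|!\cdots|D_h|!)$ possible words. Let $N_i$ be the product of these numbers over $D$, and let $N=N_1\cdots N_k$. Rank each word lexicographically and combine the ranks in mixed radix. The result is the *residual* $j\in\{0,\dots,N-1\}$.

**Lemma 4.4 (Uniform residual).** *If $\prec$ has law $\nu$, then $j$ is uniform on $\{0,\dots,N-1\}$ conditionally on $b$.*

The next lemma is the reason the method is efficient. It says that each step releases at least as much information as it consumes.

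**Lemma 4.5 (Residual size).** *For every $1\le i\le k$, we have $N_i\ge s_i$. Hence $M\le s_0N$.*

**Testing a second branch.** Write $t\in\{0,\dots,M-1\}$ in mixed radix with digits $0\le t_i<s_i$. *Trial $t$* repeats the branching procedure with different choices. At step $i$, it sorts the selected cell by the leaf order of $b$ and takes node number $t_i$, counting from zero. In the connected case, step $0$ selects from $C_0$. The trial fails if its sequence of selected cell sizes differs from that of $b$.

Otherwise, the trial yields nodes $v_i'$ and a new leaf order. Let $\sigma$ be the permutation that carries the leaf order of $b$ to the new one. The trial succeeds if $\sigma\in\mathrm{Aut}(Q)$ and $\sigma(v_i)=v_i'$ for all $i$. Let $\chi_b(t)$ be $1$ on success and $0$ on failure.

**Lemma 4.6 (Successful trials).** *We have $\chi_b(0)=1$ and $\sum_{t=0}^{M-1}\chi_b(t)=|\mathrm{Aut}(Q)|$.*

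We now share the $M-1$ nonzero trials evenly among the $N$ residuals. Define

$$c(G^\prec)=A\left(1+\sum_{y=j(M-1)}^{(j+1)(M-1)-1}\chi_b\big(1+\lfloor y/N\rfloor\big)\right),\tag{2}$$

where the sum is empty if $M=1$.

**Theorem 4.7 (Index correction).** *The positive integer $c$ has the following properties.*

1. *For every graph $G$ (connected, in the connected case), $\mathbb E_{\prec\sim\nu}\,c(G^\prec)=|\mathrm{Aut}(G)|$. Thus $\nu c$ is an exact correction.*
2. *Both $\nu$ and $c$ can be computed deterministically in time $\tilde O(n^2)$ in the free case and $\tilde O(n^3)$ in the connected case.*
3. *If every $C_i$ is an orbit of the subgroup of $\mathrm{Aut}(Q)$ that fixes the previously chosen nodes, then $c(G^\prec)=|\mathrm{Aut}(G)|$.*

*Proof.* Condition on $b$, which determines $M$, $N$ and $\chi_b$. As $j$ runs through $0,\dots,N-1$, the ranges of summation in (2) partition $\{0,\dots,N(M-1)-1\}$. Each trial $1,\dots,M-1$ therefore occurs exactly $N$ times. Lemmas 4.4, 4.6 and 4.3 give

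$$\mathbb E[c\mid b]=A\Big(1+\sum_{t=1}^{M-1}\chi_b(t)\Big)=A\,|\mathrm{Aut}(Q)|=|\mathrm{Aut}(G)|.$$

Together with (1), this proves the first statement.

By Lemma 4.5, the sum in (2) runs over fewer than $s_0N$ consecutive integers. It therefore involves at most $s_0+1$ distinct trials, and the multiplicity of each is the length of an intersection of two integer intervals. This means at most two trials in the free case and $n+1$ in the connected case. Appendix B shows that each trial costs $\tilde O(n^2)$, as does all the remaining work together.

For the third statement, an automorphism fixing every $v_i$ fixes $P_k$ and is the identity. The orbit–stabilizer theorem then gives $|\mathrm{Aut}(Q)|=M$. By Lemma 4.6 every trial succeeds, so $c=AM=|\mathrm{Aut}(G)|$. ∎

## 5. Index-Aware GFlowNets

We now apply the correction to the training objectives. For a free or connected process, set

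$$\tilde R(H)=\nu(H)\,c(H)\,R([H]).\tag{3}$$

**Corollary 5.1 (TB correction).** *Let $p$ and $q$ be any policies, and let $\varepsilon\ge0$. If $\mathcal L_{\rm TB}(\tau)\le\varepsilon^2$ for every complete trajectory under reward (3), then*

$$e^{-2\varepsilon}\,\frac{R(x)}{Z^*}\le\bar p(x)\le e^{2\varepsilon}\,\frac{R(x)}{Z^*}\qquad\text{for all }x\in\mathcal X.$$

*For every $q$, some $p$ attains zero loss with $Z=Z^*$.*

**Corollary 5.2 (DB and FM correction).** *If detailed balance or flow matching holds under reward (3), then $\bar p(x)=R(x)/Z^*$ for all $x\in\mathcal X$.*

**Implication.** These results reach the conclusions of Corollary 5.1 and Theorem 5.2 of Kim et al. (2025) with a correction of polynomial worst-case cost. The guarantee holds for each class separately, including rare and highly symmetric ones.

By the third part of Theorem 4.7, the new multiplier often equals the old one. This happens, for example, when color refinement separates all nodes, as it does for almost all graphs (Babai et al., 1980). Exactness is a condition on one class at a time. One may therefore also use $|\mathrm{Aut}(G)|$ on graphs of bounded degree (Luks, 1982) and use (2) on all others.

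**Computation.** The bound $\tilde O(n^2)$ is optimal up to logarithmic factors. Consider the free process on all unattributed $n$-node graphs. An exact correction gives the edgeless graph weight $1$. If a deterministic algorithm left two node pairs unread on that input, it would give weight $1$ to two different single-edge graphs, violating Definition 4.1. It must therefore read at least $\binom n2-1$ entries.

## 6. Illustrative Example

Let $G$ be the disjoint union of a pentagon and a hexagon, generated by a free process. It has no twins, and $|\mathrm{Aut}(G)|=10\cdot12=120$. Color refinement leaves all eleven nodes in one cell.

If the first node lies on the pentagon, then

$$(s_1,\dots,s_4)=(11,2,6,2),\qquad (N_1,\dots,N_4)=(1260,2,30,2).$$

Thus $M=264$ and $N=151200$. A trial succeeds exactly when it also starts on the pentagon, so $119$ of the $263$ nonzero trials succeed. The multiplier is $264$ or $1$, except when the range in (2) contains both a successful and a failed trial. Its conditional mean is $1+119=120$.

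If the first node lies on the hexagon, the cell sizes are $(11,2,5,2)$ and $M=220$. Again $119$ nonzero trials succeed, and the conditional mean is $120$. In neither case does an evaluation run more than two trials.

## 7. Discussion and Conclusion

Exact symmetry correction for graph GFlowNets does not require solving graph isomorphism. A terminal multiplier computed by color refinement suffices, provided it may depend on the node indices.

Our results concern the cost of evaluating the objective and the distribution obtained when its loss is small. They do not bound training time or network size, and we report no experiments. The policy generally needs access to node indices, and $c$ may vary widely within a class.

Such variation cannot be removed without progress on graph isomorphism. Suppose a polynomial-time multiplier for the free case had the right mean and polynomially bounded relative variance. Averaging it would estimate $|\mathrm{Aut}(G)|$ within ten percent, with high probability, in polynomial time. This would decide isomorphism of connected graphs $B,B'$, since $|\mathrm{Aut}(B\sqcup B')|/(|\mathrm{Aut}(B)||\mathrm{Aut}(B')|)$ is $2$ if they are isomorphic and $1$ otherwise.

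We have not treated directed graphs, or processes that reach only breadth-first orders or orders in which each fragment is contiguous. We also leave open whether the connected case can be done in $\tilde O(n^2)$ time.

## Appendix A. Proofs

### A.1. Proof of Theorem 4.2

**Construction.** By adding a universal node, it suffices to test two connected graphs $B_0,B_1$ with the same number $a\ge2$ of nodes and the same number of edges. Let $k\ge1$ be least such that $K=2^k$ and $m=k(a+1)+1$ satisfy $K>4m^{14}$. Then $k=O(\log a)$.

For $z\in\{0,1\}^k$, form an $m$-node graph $D_z$ from a path $y_0y_1\cdots y_k$ by joining each $y_i$, $i\ge1$, to every node of a separate copy of $B_{z_i}$. The path edges are the only bridges, and $y_0$ is the only node of degree one. An isomorphism $D_z\to D_{z'}$ therefore matches their $i$-th copies for every $i$. Hence the $D_z$ are all isomorphic if $B_0\cong B_1$, and pairwise non-isomorphic otherwise.

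Let $G$ be the disjoint union of all $D_z$, with a further node $h$ joined to every other node. It has $n=Km+1$ nodes. Every edge lies in a triangle, so the predecessors of $G$ are the graphs $G-e$, which are all connected. In $G$ and in each $G-e$, the node $h$ is the only node of degree greater than $m$, so all automorphisms fix it.

**A one-step identity.** Consider the chains of subgraphs that build $G$ by allowed actions. Let $\Phi(G)$ be the sum, over these chains, of the product of their weights. Splitting off the last action gives

$$\Phi(G)=\sum_e\Phi(G-e)\,g(G-e,G).$$

A chain becomes a trajectory once its nodes are numbered. There is one numbering in node-by-node generation, and there are $n!$ in edge-by-edge generation. Each trajectory ending in $[G]$ arises $|\mathrm{Aut}(G)|$ times. Thus

$$\beta([G])=\frac{\kappa_n\,g_{\rm stop}(G)\,\Phi(G)}{|\mathrm{Aut}(G)|},$$

where $\kappa_n$ is $1$ or $n!$, respectively, and $g_{\rm stop}$ is the weight of `Stop`. The same formula holds for each $G-e$. Substituting it into the recursion gives

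$$1=\sum_e u_e\,\rho_e\,\frac{\beta([G-e])}{\beta([G])},\qquad u_e=\frac{g(G-e,G)\,g_{\rm stop}(G)}{g_{\rm stop}(G-e)},\qquad \rho_e=\frac{|\mathrm{Aut}(G-e)|}{|\mathrm{Aut}(G)|}.\tag{4}$$

The sum $U=\sum_e u_e$ takes polynomially many oracle calls to compute.

The unordered pair $e$ has the same stabilizer in $\mathrm{Aut}(G)$ and in $\mathrm{Aut}(G-e)$. As in Lemma 4.5 of Kim et al. (2025), it follows that $\rho_e=|\mathrm{Orb}(G-e,e)|/|\mathrm{Orb}(G,e)|$, where $\mathrm{Orb}$ denotes the orbit of the pair under the respective automorphism group.

**The gap.** Put $\Lambda=n^{1/3}$. Given $e$, choose $z$ so that $W=V(D_z)\cup\{h\}$ contains $e$. The set $W$ contains at most $m^2$ pairs.

If $B_0\not\cong B_1$, every automorphism of $G$ preserves $W$. Thus $\rho_e\ge m^{-2}$ for all $e$, and (4) gives $U\le\Lambda m^2$.

If $B_0\cong B_1$, then $|\mathrm{Orb}(G,e)|\ge K$. Among the components of $(G-e)-h$, the $D_{z'}$ with $z'\ne z$ are exactly those with $m$ nodes, as many edges as $D_z$, and every node adjacent to $h$. So every automorphism of $G-e$ preserves $W$. Thus $\rho_e\le m^2/K$ for all $e$, and (4) gives $U\ge K/(\Lambda m^2)$.

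Finally, $\Lambda^2m^4\le(2Km)^{2/3}m^4<K$ by the choice of $k$. Hence $B_0\cong B_1$ if and only if $U^3>nm^6$. ∎

### A.2. Proof of Lemma 4.3

The twin relation is transitive on distinct nodes because $(u\,w)=(u\,v)(v\,w)(u\,v)$. Every permutation within a twin class is an automorphism. Pair attributes are therefore constant inside a class and between two classes, and contraction is well defined.

In one round, each automorphism induces an automorphism of the contracted graph. Conversely, an automorphism of the contracted graph matches classes of equal size, node attribute and internal attribute. Any bijections between the matched classes lift it. The resulting homomorphism is onto, and its kernel has order $\prod_T|T|!$. Multiplying over the rounds proves the formula. The two statements about blocks follow by induction on the rounds.

Suppose two nodes are merged in round $i\ge2$. Their attributes agree, so they come from classes of equal size in round $i-1$. If these classes were singletons, their members would already have been twins in that round. So both nodes were created by proper merges in round $i-1$. By induction, a proper merge in round $i$ creates a block of at least $2^i$ nodes. ∎

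### A.3. Proof of Lemma 4.4

For a partition $P$, let $\mathcal O(P)$ be the set of ways to order each of its cells linearly. We first show that $\prec$ induces a uniform element of $\mathcal O(P_0)$. In the connected case, we condition throughout on the first node $r$ of $G$, which determines $v_0$ and $P_0$.

Let $\theta$ be a permutation of the blocks that preserves each cell of $P_0$. Blocks in a cell have equal sizes, so $\theta$ lifts to a permutation of the nodes of $G$. In the free case, this lift preserves the law of $\prec$.

In the connected case, $P_0$ is equitable and has $\{v_0\}$ as a cell. By induction on $d$, the nodes of $Q$ within distance $d$ of $v_0$ form a union of cells. Adjacent blocks are completely joined, so paths in $Q$ lift to paths in $G$ with any prescribed endpoints in the end blocks. Paths in $G$ project to walks in $Q$ that are no longer. Hence a block at distance $d\ge1$ from $v_0$ is contained in $L_d$.

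It follows that the orders on the cells are determined by the orders on the layers. It also follows that the lift of $\theta$, chosen to fix the block $v_0$ pointwise, preserves every layer. The layer orders are independent and uniform, so the lift preserves their law.

In both cases, the induced law on $\mathcal O(P_0)$ is invariant under every $\theta$. These permutations act transitively on $\mathcal O(P_0)$, so the law is uniform.

Now fix a branch $b$. Take an element of $\mathcal O(P_{i-1})$ in which $v_i$ comes first in $C_i$. It determines the words of step $i$ and, by restriction, an element of $\mathcal O(P_i)$. This map is a bijection onto all such pairs. Its inverse interleaves the ordered parts as the words prescribe and puts $v_i$ first in $C_i$.

Composing these bijections for $i=1,\dots,k$ and using $|\mathcal O(P_k)|=1$, we find that the elements of $\mathcal O(P_0)$ producing $b$ correspond bijectively to the $N$ possible collections of words. Hence $j$ is uniform given $b$. In the connected case, averaging over $r$ completes the proof. ∎

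### A.4. Proof of Lemma 4.5

Write $C=C_i$, $v=v_i$ and $s=s_i$. The partition $P_i$ is equitable and contains the cell $\{v\}$, so $l(v,\cdot)$ is constant on each of its other cells. Splitting parts further cannot decrease a multinomial coefficient. It therefore suffices to find one cell whose splitting by $l(v,\cdot)$ has multinomial coefficient at least $s$.

Suppose $l(v,\cdot)$ is non-constant on some cell $D\ne C$ of $P_{i-1}$. Then $D$ is not a singleton, so $|D|\ge s$ by the choice of $C$. A proper splitting of $D$ has coefficient at least $|D|$, and we are done.

Otherwise, equitability of $P_{i-1}$ implies that all nodes of $C$ have the same attribute toward any given node outside $C$. Let $m_1,\dots,m_h$ be the multiplicities of the values of $l(v,\cdot)$ on $C\setminus\{v\}$. They sum to $s-1$. By equitability, every node of $C$ sees the same values with the same multiplicities. There are four cases.

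- **$h=1$.** Any two nodes of $C$ are twins, which is impossible in $Q$.
- **$h=2$ and $\min(m_1,m_2)=1$.** Let $\alpha$ be a value of multiplicity one, and let $u\in C$ satisfy $l(v,u)=\alpha$. Then $v$ is also the only node of $C$ with attribute $\alpha$ toward $u$. Both nodes have the other value toward all of $C\setminus\{u,v\}$. So they are twins, which is again impossible.
- **$h=2$ and $m_1,m_2\ge2$.** Then $s\ge5$, and the coefficient is at least $\binom{s-1}{2}\ge s$.
- **$h\ge3$.** Then $s\ge4$. Merge the parts into three, of sizes $a_1,a_2,a_3\ge1$. Since $a_1!\,a_2!\,a_3!\le(a_1+a_2+a_3-2)!$, the coefficient is at least $(s-1)(s-2)\ge s$.

Thus $N_i\ge s_i$. ∎

### A.5. Proof of Lemma 4.6

Refinement splits cells in place, and $v_i$ is placed first in $C_i$. So $v_i$ is the first node of $C_i$ in the leaf order. Trial $0$ therefore reproduces $b$ and succeeds with the identity.

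Map each successful trial to its automorphism $\sigma$. This map is injective, because $\sigma$ determines the chosen nodes $\sigma(v_i)$ and hence all the digits.

To see that it is onto, let $\sigma\in\mathrm{Aut}(Q)$. Refinement commutes with $\sigma$, so $\sigma$ preserves every cell of $P_*$, including $C_0$ in the connected case. By induction, choosing the images of the nodes of $b$ produces the partitions $\sigma(P_i)$. The cell selected in $\sigma(P_{i-1})$ is $\sigma(C_i)$, which has size $s_i$ and contains $\sigma(v_i)$. These choices therefore form a trial. Its final partition is $\sigma(P_k)$, so it succeeds with automorphism $\sigma$. ∎

### A.6. Proofs of Corollaries 5.1 and 5.2

Following $q$ from a terminal state always leads to the initial state. Thus $q(\tau)$ sums to $1$ over the trajectories ending at any given $H$. The loss bound says

$$e^{-\varepsilon}\tilde R(H)q(\tau)\le Zp(\tau)\le e^{\varepsilon}\tilde R(H)q(\tau).$$

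Summing over the trajectories ending in $I(x)$ and applying Theorem 4.7 gives

$$e^{-\varepsilon}R(x)\le Z\bar p(x)\le e^{\varepsilon}R(x).$$

Summing over $x$ gives $e^{-\varepsilon}Z^*\le Z\le e^{\varepsilon}Z^*$. Division proves the stated bounds.

Detailed balance telescopes along each trajectory to zero TB loss, with $Z$ equal to the initial flow. A matched flow yields detailed balance: let $F$ be the flow through each state, and obtain $p$ and $q$ by normalizing the outgoing and incoming flows. This proves Corollary 5.2.

Finally, given $q$, set $F=\tilde R$ at terminal states and $F(H)=\sum_{H'}F(H')q(H|H')$ elsewhere, working backward. The policy $p(H'|H)=F(H')q(H|H')/F(H)$ satisfies detailed balance. It therefore has zero TB loss, and the bounds above force $Z=Z^*$. ∎

## Appendix B. Computational Cost

**Twin contraction.** For each pair attribute $a$, fill the diagonal of the attribute matrix with $a$ and sort the rows together with their node attributes. Two nodes are twins with $l(u,v)=a$ exactly when these records agree. Contraction creates no new pair attributes, so a round costs $\tilde O(n^2)$. By Lemma 4.3, all rounds together also cost $\tilde O(n^2)$.

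**Refinement.** We use Hopcroft's smaller-part technique (see Berkholz et al., 2017). Some cells are marked active. Initially these are all cells when computing $P_*$, and only $\{v\}$ when computing $P^v$.

In a round, the signature of a node $u$ lists, for each active cell $D$ in order, the sorted values of $l(u,\cdot)$ on $D\setminus\{u\}$. Split each cell by signature, ordering its parts lexicographically. The new active cells are the parts of properly split cells, except the first largest part of each. Stop when no cell is active. None of these rules uses node names.

The procedure maintains the following invariant. For every inactive cell $D$, there is a union $D^+$ of $D$ and some active cells such that nodes in a common cell have equal attribute counts toward $D^+$. Initially, this is vacuous for $P_*$ and follows from equitability of $P$ for $P^v$.

After a round, nodes in a common cell have equal counts toward every previously active cell and, by subtraction, toward every previous cell. Taking $D^+$ to be the previous cell containing $D$ restores the invariant. At termination $D^+=D$, so the partition is equitable.

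A round costs $\tilde O(n)$ for each node in an active cell. After the first round, a node is active only when its cell has just shrunk by at least half. This happens $O(\log n)$ times along a whole branch. A branch therefore costs $\tilde O(n^2)$. The same holds for a trial, including its final comparison of attribute matrices.

**The residual.** To rank a word, scan it while maintaining the number $W$ of arrangements of its remaining letters. Suppose $\ell$ letters remain, of which $f$ are smaller than the current letter and $f'$ are equal to it. Add $Wf/\ell$ to the rank and replace $W$ by $Wf'/\ell$.

Step $i$ thus uses $\tilde O(n)$ operations on integers of $O(\log N_i+\log n)$ bits. The proof of Lemma 4.4 shows that $N\le n!$, so $\sum_i\log N_i=O(n\log n)$. Since $k\le n$, the total cost is $\tilde O(n^2)$.

**Remaining arithmetic.** The layers and the counts $a_i$ in $\nu$ take $O(n^2)$ time to find. Forming $A$, $\nu$, $M$, $N$ and $j$ takes $O(n)$ operations on integers of $O(n\log n)$ bits. So does finding the digits and the multiplicity of one trial. With fast integer arithmetic, each of these tasks costs $\tilde O(n^2)$. This completes the proof of the second part of Theorem 4.7. ∎
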